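\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\msf}{\mathrm{msf}}
\newcommand{\mst}{\mathrm{mst}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title{Facility Location with Arbitrary Lower and Upper Bounds and No Violation: A Quasi-Polynomial Constant Factor Approximation up to a Spanning Forest Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In lower and upper bounded facility location, every open facility $i$ must serve between $L_i$ and $U_i$ clients. The published constant factor algorithms need one of the bounds to be uniform, and they violate a bound. We allow arbitrary bounds, including $L_i=U_i$, in an arbitrary metric, and we violate none of them.

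We give a randomized quasi-polynomial time algorithm with the following guarantee. Let $S$ be any feasible solution, let $u$ be its largest load, and let $\ell$ be the length of any forest with polylogarithmically many trees that spans its open facilities. Then our expected cost is $O(Cost(S)+u\ell)$. This is a true constant factor approximation when all the bounds are within a constant factor of one another and the clients form polylogarithmically many evenly populated, connected regions. If the forest spans all the clients and facilities, the expected cost is at most $(1+\epsilon)Cost(S)+O(u\ell)$, and in this bound an additive term of order $u\ell$ is NP-hard to avoid. We do not obtain a purely multiplicative constant factor for every instance.
\end{abstract}

\section{Introduction}

In the facility location problem (FL) we open some facilities and assign each client to an open one, so as to minimize the opening costs plus the distances travelled. In practice a facility often works only within a range of loads. A store needs enough orders to pay its rent, a classroom has a fixed number of seats, and a production batch may have exactly one admissible size. The range differs from site to site, and a solution outside it may be of no use.

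This leads to \emph{lower and upper bounded facility location} (LBUBFL). We are given clients $\C$, facilities $\F$ and a metric $c$ on $\F\cup\C$, in which distinct points may be at distance zero. Facility $i$ has an opening cost $f_i\ge0$ and integer bounds $1\le L_i\le U_i$. A solution $S$ opens a set $\F_S\subseteq\F$ and assigns every client to a facility in $\F_S$. It is \emph{feasible} if every $i\in\F_S$ gets between $L_i$ and $U_i$ clients. We write $FCost(S)$ for its opening cost, $CCost(S)$ for its connection cost, and $Cost(S)$ for their sum. Let $N=|\F|+|\C|$. We assume that a feasible solution exists.

Grover, Gupta and Dabas~\cite{GGD21} gave a constant factor approximation for uniform bounds that respects the lower bound and exceeds the upper bound by a factor of $5/2$. With arbitrary bounds and no violation, there is an arithmetic obstacle as well as a geometric one. Suppose that there are $ab$ clients, and that every facility accepts either exactly $a$ or exactly $b$ of them, where $a$ and $b$ are coprime. A fractional solution can mix the two sizes freely, but a feasible solution uses only one size. So a rounded solution that is off by a few clients may be far from every feasible one.

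We show that, in quasi-polynomial time, this obstacle costs no more than carrying the clients of a constant number of facilities along a spanning forest.

\begin{definition}
For a set $V$ of points, $\msf_p(V)$ is the least length of a forest on $V$ with at most $p$ trees, and $\mst(V)=\msf_1(V)$. For a solution $S$, $u(S)$ is the largest number of clients that $S$ assigns to one facility.
\end{definition}

Running times below omit a factor polynomial in the length of the input. The constants in the cost bounds are absolute.

\begin{theorem}\label{thm:main}
For every integer $p\ge1$ there is a randomized algorithm for LBUBFL with running time $N^{(p\log N)^{O(1)}}$ that always returns a feasible solution. For every feasible solution $S$, its expected cost is at most
\[
FCost(S)+O\bigl(CCost(S)+u(S)\cdot\msf_p(\F_S)\bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:scheme}
For every integer $p\ge1$ and every $\epsilon\in(0,1]$ there is a randomized algorithm for LBUBFL with running time $N^{(p\log N/\epsilon)^{O(1)}}$ that always returns a feasible solution. For every feasible solution $S$, its expected cost is at most
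\[
FCost(S)+(1+\epsilon)\,CCost(S)+O\bigl(u(S)\cdot\msf_p(\F\cup\C)\bigr).
\]
\end{theorem}

Both theorems also hold if the cost of a facility is an arbitrary function of its load, and if the number of open facilities is prescribed.

The forest term is comparable to the connection cost when the loads are comparable and neighbouring open facilities are about one service radius apart. The following condition on the input ensures this.

\begin{definition}
The clients are \emph{$(p,\kappa)$-even for $L$}, where $\kappa\ge1$, if they can be partitioned into at most $p$ regions, each with its own radius $r>0$, such that in every region:
\begin{enumerate}
\item each client has at most $L/2$ clients of $\C$ at distance less than $r$;
\item each client has at least $L/\kappa$ clients of the region within distance $\kappa r$;
\item any two clients are joined, within the region, by hops of length at most $\kappa r$.
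\end{enumerate}
\end{definition}

\begin{corollary}\label{cor:even}
Suppose that $L\le L_i\le U_i\le\lambda L$ for all $i$, and that the clients are $(p,\kappa)$-even for $L$. Then the algorithm of Theorem~\ref{thm:main} is an $O(\lambda\kappa^2)$-approximation in expectation, with no violation.
\end{corollary}

For example, place one client at each vertex of a connected vertex-transitive graph with unit lengths, such as a hypercube or a Cayley expander. For $2\le L\le|\C|$ these clients are $(1,2)$-even: let $r$ be the least radius at which a closed ball has more than $L/2$ vertices. The sites and the opening costs of the facilities remain arbitrary.

The results have two limitations. The running time is quasi-polynomial, not polynomial. Also, the forest term can greatly exceed the optimum when there are many tight and well separated groups of clients. Thus we fall short of a constant factor for all instances.

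\subsection{Related Work}

Either bound alone can be respected within a constant factor. For upper bounds, see Bansal et al.~\cite{BGG} and An et al.~\cite{ASS}. For lower bounds, see Svitkina~\cite{Svi}, Ahmadian and Swamy~\cite{AS} and Li~\cite{Li}.

With both bounds present, Friggstad et al.~\cite{FRS} obtained a constant factor for uniform upper bounds, violating both sides. Following~\cite{GGD21}, Gupta et al.~\cite{GGD22} reduced the violation of the upper bounds to $2$ when one of the bounds is uniform, and to $1+\epsilon$ when in addition $2L_i\le U_i$. These algorithms run in polynomial time and have no additive term. For the $k$-center objective with a uniform lower bound, Ding et al.~\cite{DHHL} obtained a constant factor without violation.

For arbitrary bounds and no violation in general metrics, the best guarantee we know of in the literature is the folklore factor $O(\log N)$. It comes from embedding the metric in a random tree~\cite{FRT} and running a dynamic program. Adamczyk et al.~\cite{ABMMW} used this method to get a factor $O(\log k)$ for capacitated $k$-median, which Dai and Li~\cite{DL} report as the best known for that problem. Tree embeddings have distortion $\Omega(\log N)$ even on expanders, so they do not give Corollary~\ref{cor:even}.

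Several of our ingredients are known.
\begin{itemize}
\item Guessing a few statistics of the optimum and then solving an LP goes back to Arora et al.~\cite{AKK}.
\item Merging solutions in pairs is the idea of swap rounding~\cite{CVZ}.
\item Cancelling errors by the pigeonhole principle is Beck's partial colouring~\cite{Beck}.
\item Bounding the effect of conditioning by entropy is used in correlation rounding~\cite{BRS,RT}.
\item Section~\ref{sec:split} uses portals~\cite{Aro,Tal} and the random partition of C\u{a}linescu et al.~\cite{CKR}.
\end{itemize}

\subsection{High Level Idea}

We also use a random tree, but we pay its distortion on only a tiny part of the cost. The steps are as follows.

\begin{enumerate}
\item We move the clients and facilities of the input $I$ to a short forest, which gives an instance $I_1$. From then on a solution is just a vector of loads.
\item We sample a tree that has polylogarithmic expected stretch and length $O(\mst)$. We cut it into polylogarithmically many blocks and guess the total load of each block.
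\item An LP chooses, for each block, a distribution over integral load vectors with exactly the guessed total. It pays for the mean load vector $\bar x$ in the original metric.
\item We prove that some feasible load vector is close to $\bar x$. To do so we repeatedly average two random feasible vectors. This creates an error in the total load of each group of blocks, but we may choose the sign of each error. After leaving out a few groups, we can make the errors cancel exactly. A dynamic program on the tree then finds a vector that is at least as good.
\item Moving the errors between blocks costs a term proportional to the diameter. If this term exceeds the forest term, then the instance has a small net, and we split it at negligible loss and recurse.
\end{enumerate}

The main new argument is in Step 4.

\subsection{Organisation of the Paper}

Section~\ref{sec:I1} constructs $I_1$ and reduces both theorems to a statement about load vectors. Section~\ref{sec:frac} computes the fractional solution and Section~\ref{sec:round} rounds it. Section~\ref{sec:split} removes the diameter term. Section~\ref{sec:term} proves Corollary~\ref{cor:even} and the hardness statement.

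\section{Load Instances and Instance $I_1$}\label{sec:I1}

For a vector $y$ on a set of points whose entries sum to zero, let $\|y\|$ be the least cost, under $c$, of a flow that carries the negative part of $y$ to its positive part. This is a seminorm. We write $|y|_1=\sum_i|y_i|$.

\begin{definition}
A \emph{load instance} consists of a set $V$ of at most $N$ sites with a metric $c$, integers $1\le U\le N$ and $k\ge0$, an integer demand vector $d$ on $V$, and a table $f_i:\{0,\dots,U\}\to\mathbb Q\cup\{\infty\}$ for every site. Demands may be negative.

A \emph{plan} is a vector $x\in\{0,\dots,U\}^V$ with $\sum_ix_i=\sum_id_i$, with exactly $k$ nonzero entries, and with $f(x):=\sum_if_i(x_i)$ finite. Its cost is $f(x)+\|x-d\|$.
\end{definition}

\begin{theorem}\label{thm:load}
Let $x^*$ be any plan with $|x^*-d|_1\le2N$. Without knowing $x^*$, a randomized algorithm finds, in time $N^{(p\log N/\epsilon)^{O(1)}}$, a plan of expected cost at most
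\[
f(x^*)+(1+\epsilon)\|x^*-d\|+O\bigl(U\cdot\msf_p(V)\bigr).
\]
\end{theorem}

We prove this in Sections~\ref{sec:frac}--\ref{sec:split}. Here we derive the two main theorems from it. Fix a feasible solution $S$. By trying all values and keeping the best output, we may assume that we know $U=u(S)$ and $k=|\F_S|$.

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Let $V=\F\cup\C$. A client has demand $1$, and its table is $0$ at load $0$ and $\infty$ elsewhere. A facility $i$ has demand $0$. Its table is $0$ at load $0$, is the opening cost at loads in $[L_i,U_i]$, and is $\infty$ elsewhere.

By the integrality of flows and the triangle inequality, $\|x-d\|$ is the least connection cost of an assignment with loads $x$. So every plan gives a feasible solution of the same cost. The loads of $S$ form a plan $x^*$ with $|x^*-d|_1=2|\C|$, and Theorem~\ref{thm:load} applies.
\end{proof}

For Theorem~\ref{thm:main} we use the single-sink rent-or-buy problem. Given a graph with lengths, a root, clients and a number $U\ge1$, it asks for a tree containing the root that minimizes $U$ times its length plus the distances from the clients to the tree. It has a polynomial time constant factor approximation~\cite{KM,SK}.

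We guess one facility from each tree of a forest attaining $\msf_p(\F_S)$, contract these facilities into a root, and run that approximation. Undoing the contraction gives a set $R\subseteq\F\cup\C$ with
\begin{equation}\label{eq:rob}
\sum_{j\in\C}c(j,R)+U\cdot\msf_p(R)=O\bigl(CCost(S)+U\cdot\msf_p(\F_S)\bigr).
\end{equation}
Instance $I_1$ is the load instance above with two changes. Every site $v$ is moved to a nearest point $\hat v$ of $R$. For every facility $i$, we add $t\cdot c(i,R)$ to its table entry at load $t$.

\begin{lemma}\label{lem:I1}
The loads of $S$ form a plan $x^*$ of $I_1$ with
\begin{align*}
f(x^*)&\le FCost(S)+CCost(S)+\sum_jc(j,R),\\
\|x^*-d\|&\le2\,CCost(S)+2\sum_jc(j,R).
\end{align*}
Every plan of $I_1$ gives a feasible solution of $I$ that costs at most $\sum_jc(j,R)$ more than the plan.
\end{lemma}

\begin{proof}
If $S$ assigns $j$ to $i$, then $c(i,R)\le c(i,j)+c(j,R)$, and hence $c(\hat\imath,\hat\jmath)\le2c(i,j)+2c(j,R)$. Summing over the clients gives the two bounds. For the last statement, use $c(i,j)\le c(i,R)+c(\hat\imath,\hat\jmath)+c(j,R)$. The table of $i$ pays for the first term and the flow pays for the second.
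\end{proof}

The sites of $I_1$ lie on points of $R$. Shortcutting an Euler tour of each tree therefore gives $\msf_p(V)\le2\,\msf_p(R)$. Theorem~\ref{thm:main} now follows from Theorem~\ref{thm:load} with $\epsilon=1$, Lemma~\ref{lem:I1} and~\eqref{eq:rob}.

\section{Computing the Fractional Solution}\label{sec:frac}

This section and the next prove a weaker form of Theorem~\ref{thm:load}.

\begin{theorem}\label{thm:diam}
There is a number $\Lambda=(\log N/\epsilon)^{O(1)}$, depending only on $N$ and $\epsilon$, for which the following holds. Let $V$ have diameter $\Delta>0$, and let $x^*$ be a plan with $|x^*-d|_1\le2N$. In time $N^{(\log N/\epsilon)^{O(1)}}$ we can find a plan of expected cost at most
\[
f(x^*)+(1+\epsilon/2)\|x^*-d\|+O\bigl(U\cdot\mst(V)\bigr)+\Lambda U\Delta .
\]
\end{theorem}

\begin{lemma}\label{lem:tree}
In polynomial time we can sample a spanning tree $H$ of $V$, with edge lengths given by $c$, that has two properties. Its total length $|H|$ is always $O(\mst(V))$. For all $u,v$, the expected distance between $u$ and $v$ in $H$ is at most $D\cdot c(u,v)$, where $1\le D=(\log N)^{O(1)}$.
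\end{lemma}

\begin{proof}
Sites at distance zero are merged, and are joined by edges of length zero at the end. We combine two known results.

For every integer $t\ge1$, a metric on at most $N$ points has a spanner of stretch $O(t)$ and total length $O(N^{1/t}\,\mst)$, computable in polynomial time~\cite{CW}. Take $t=\lceil\log_2N\rceil$.

Every connected graph with lengths has an efficiently samplable distribution over its spanning trees in which each edge has expected stretch $(\log N)^{O(1)}$. This is the result of~\cite{EEST}, in the distributional form obtained as in~\cite{CCGGP}. Sample $H$ from this distribution for the spanner.
\end{proof}

Root $H$. By adding copies of vertices and edges of length zero, we arrange that every site is a separate leaf and that every node has at most two children. The tree has $m=O(N)$ edges. Let $\ell_e$ be the length of edge $e$. For a vector $y$ on $V$, let $y(e)$ be its sum over the sites below $e$.

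Give $e$ the \emph{weight} $\ell_e\bigl(|x^*(e)-d(e)|+U\bigr)$, and let $W^*$ be the total weight. Routing an optimal flow for $x^*-d$ through $H$ shows that
\begin{equation}\label{eq:W}
\E\,W^*\le D\|x^*-d\|+O\bigl(U\cdot\mst(V)\bigr).
\end{equation}
Since $U|H|\le W^*\le(U+2N)|H|$, we can guess a number $W\in[W^*,2W^*]$ among $O(\log N)$ candidates. Let $K$ be an integer to be fixed in Section~\ref{sec:round}, and put $w=2W/K$.

\begin{lemma}\label{lem:blocks}
We can delete fewer than $K$ edges of $H$ so that every remaining component has weight at most $w$.
\end{lemma}

\begin{proof}
Process the edges bottom-up. Delete an edge if it and the component currently below it have total weight more than $w/2$. Every node then keeps weight at most $w/2$ from each of its at most two children. The deletions are charged to disjoint sets of edges, each of weight more than $W/K$.
\end{proof}

We call the components \emph{blocks}, and we add empty blocks to have exactly $K$. For a block $B$, let $y(B)$ be the sum of $y$ over the sites of $B$. For an edge $e$ of $B$, let $y_B(e)$ be the sum of $y$ over the sites of $B$ below $e$. Define
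\[
\|y\|_B=\sum_{e\in B}\ell_e|y_B(e)|,\qquad \|y\|_\loc=\sum_B\|y\|_B .
\]
Suppose that the entries of $y$ sum to zero. We can collect the entries of each block at its top node and then balance the top nodes directly. Hence
\begin{equation}\label{eq:route}
\|y\|\le\|y\|_\loc+\Delta\sum_B|y(B)| .
\end{equation}

The \emph{signature} of a load vector on a set of sites is the pair consisting of its sum and its number of nonzero entries on that set. We guess the deleted edges and the signature of $x^*$ on every block. There are $N^{O(K)}$ guesses. We try them all and return the cheapest plan found, so we may assume that the guess is right.

Let $e$ be an edge of $B$. Every other block lies entirely on one side of $e$. So, for vectors with the guessed signatures, $x(e)$ equals $x_B(e)$ plus a known constant. With this reading of $x(e)$, let $\mathcal X_B$ be the set of load vectors on the sites of $B$ that have finite table cost, have the guessed signature, and satisfy
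\[
\sum_{e\in B}\Bigl\lfloor\frac mw\,\ell_e\,|x(e)-d(e)|\Bigr\rfloor\le m .
\]

\begin{observation}\label{obs:diam}
The restriction of $x^*$ to $B$ lies in $\mathcal X_B$. Every $x\in\mathcal X_B$ has $\sum_{e\in B}\ell_e|x(e)-d(e)|\le2w$. Hence $\|x-x'\|_B\le4w$ for all $x,x'\in\mathcal X_B$.
\end{observation}

We now choose a probability distribution $\mu_B$ on each $\mathcal X_B$ so as to
\[
\text{minimize}\quad \bar f+\|\bar x-d\| .
\]
Here $\bar f$ is the total expected table cost and $\bar x$ is the vector of expected loads.

With flow variables for the second term, this is an LP with polynomially many constraints. To separate its dual we must minimize, over $\mathcal X_B$, the table cost plus a linear function of the loads. A dynamic program on $B$ does this in polynomial time. Its state at a node is the signature below the node and the part of the budget $m$ used so far. So the LP can be solved in polynomial time, and Observation~\ref{obs:diam} gives
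\begin{equation}\label{eq:lp}
\bar f+\|\bar x-d\|\le f(x^*)+\|x^*-d\| .
\end{equation}

\section{A Plan from the Fractional Solution}\label{sec:round}

Sampling each block from $\mu_B$ gives a plan, but it may be at distance about $W$ from $\bar x$. The next lemma gives a much closer one.

\begin{lemma}\label{lem:avg}
For every $\eta\in(0,1]$ there are integers $K,T=(\log N/\eta)^{O(1)}$, depending only on $N$ and $\eta$, such that some plan $x$ satisfies
\[
f(x)+\|x-\bar x\|_\loc\le\bar f+9U|H|+\eta W
\]
and $|x(B)-\bar x(B)|\le TU$ for every block $B$.
\end{lemma}

Let $s$ be the least positive integer with $2^s>(2sN^2+1)^2$, so that $s=O(\log N)$. We divide the blocks into $g$ \emph{groups} of $K/g$ blocks each. The integers $T$, $g$ and $K$ are chosen at the end. For a plan $x$, let $\sig_G(x)$ be its signature on group $G$, and let $Z(x)$ be the list of these $g$ signatures. The entries of a signature lie in $[0,N^2]$, so $Z$ takes at most $2^{gs}$ values.

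We define random plans $X_0,\dots,X_T$, which are used only in the analysis. The plan $X_0$ is drawn from $\mu_B$ on each block, independently. The law of $X_{t+1}$ is obtained from that of $X_t$ as follows.

\begin{enumerate}
\item Draw $a$ from the law of $X_t$. Draw $b$ afresh from the same law conditioned on $Z(b)=Z(a)$. Then $b$ also has the law of $X_t$. Put $z=(a+b)/2$.

\item In each block $B$, go through the sites in depth-first order. Give $|a_i-b_i|/2$ the sign opposite to that of the running sum, and call the resulting vector $\nu_B$. All its prefix sums lie in $[-U/2,U/2]$. The sites below an edge are consecutive, so
\begin{equation}\label{eq:nu}
|\nu_B(B)|\le U/2,\qquad |(\nu_B)_B(e)|\le U\ \ (e\in B),\qquad \|\nu_B\|_B\le w .
\end{equation}
The last bound holds because the weight of $B$ includes $U\sum_{e\in B}\ell_e$. At each site $i$ of $B$, the two vectors $z\pm\nu_B$ take the values $a_i$ and $b_i$ in some order.

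\item Draw independent uniform signs $\xi_B$, and put $\nu_G=\sum_{B\in G}\xi_B\nu_B$. On $G$, the signatures of $z+\nu_G$ and $z-\nu_G$ add up to $\sig_G(a)+\sig_G(b)=2\,\sig_G(a)$. So they equal $\sig_G(a)\pm h_G$, where $h_G\in\mathbb Z^2$ has entries in $[-N^2,N^2]$.

\item Choose $\chi_G\in\{-1,0,1\}$ with $\sum_G\chi_Gh_G=0$ and with fewer than $s$ zeros. This is possible for the following reason. Among any $s$ of the vectors $h_G$, two distinct subsets have the same sum, by the choice of $s$. Their difference is a nonempty signed subset with sum zero. We remove it and repeat until fewer than $s$ groups are left.

Call a group and its blocks \emph{mixed} if $\chi_G\ne0$, and \emph{unmixed} otherwise.

\item Let $x'$ equal $z+\chi_G\nu_G$ on each mixed group and $a$ on each unmixed group. Let $x''=a+b-x'$. Toss a fair coin to choose $X_{t+1}$ from $x'$ and $x''$.
\end{enumerate}

\begin{claim}\label{cl:inv}
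For every $t\le T$, $X_t$ is a plan and $\E f(X_t)=\bar f$. For every block $B$ we always have
\[
\|X_t-\bar x\|_B\le(t+4)w,\qquad |X_t(B)-\bar x(B)|\le tU/2 .
\]
\end{claim}

\begin{proof}
For $t=0$ this follows from the guessed signatures and Observation~\ref{obs:diam}.

By Step 4, $x'$ has the same total signature as $a$. At every site we have $\{x'_i,x''_i\}=\{a_i,b_i\}$ as multisets. So $x'$ and $x''$ are both plans, and $f(x')+f(x'')=f(a)+f(b)$.

On an unmixed block, $X_{t+1}$ equals $a$ or $b$. On a mixed block it equals $z\pm\nu_B$, and the two bounds follow from~\eqref{eq:nu}.
\end{proof}

There are fewer than $sK/g$ unmixed blocks. Hence, in every step,
\begin{equation}\label{eq:beta}
\sum_{B\text{ unmixed}}\tfrac12\|a-b\|_B\le\frac{sK}g(T+4)w=\frac{2s(T+4)}g\,W=:\beta .
\end{equation}

We average only plans with the same value of $Z$. This could trap the process near a conditional mean that is far from $\bar x$. The next claim rules that out. It holds because there are many more blocks than there are bits in $Z$.

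\begin{claim}\label{cl:mean}
For every $t\le T$,
\[
\E\,\bigl\|\E[X_t\mid Z(X_t)]-\bar x\bigr\|_\loc\le\gamma:=T\beta+\frac{32+T(g+2)+gs}{\sqrt K}\,W .
\]
\end{claim}

\begin{proof}
Fix a sign $\phi_e$ for each edge, and let $\phi(y)=\sum_B\sum_{e\in B}\phi_e\ell_e\,y_B(e)$. The maximum of $\phi(y)$ over all choices of signs is $\|y\|_\loc$. Put $\theta=\sqrt K/W$, so that $\theta^2Kw^2=4$, and let
\[
M_t=\E\exp\bigl(\theta\,\phi(X_t-\bar x)\bigr).
\]
The variable $\phi(X_0-\bar x)$ is a sum of $K$ independent terms, each with mean zero and absolute value at most $4w$. Hoeffding's lemma gives $\ln M_0\le8\theta^2Kw^2=32$.

In one step of the process, whatever $\chi$ and the final coin are, \eqref{eq:beta} gives
\[
\phi(X_{t+1}-\bar x)\le\phi(z-\bar x)+\beta+\sum_G|\phi(\nu_G)| .
\]
Given $a$ and $b$, the variables $\phi(\nu_G)$ are independent. Each is a sum of $K/g$ terms of absolute value at most $w$ with independent uniform signs. Therefore
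\[
\E\Bigl[\exp\Bigl(\theta\sum_G|\phi(\nu_G)|\Bigr)\Bigm|a,b\Bigr]\le2^g\exp(\theta^2Kw^2/2)\le e^{g+2}.
\]
Both $a$ and $b$ have the law of $X_t$, so convexity gives $\E\exp(\theta\phi(z-\bar x))\le M_t$. It follows that, for all signs and all $t\le T$,
\[
\ln M_t\le32+T(\theta\beta+g+2).
\]

Let $\zeta$ be a value of $Z(X_t)$ with probability $p_\zeta>0$, and let $y_\zeta=\E[X_t\mid\zeta]-\bar x$. Choose the signs so that $\phi(y_\zeta)=\|y_\zeta\|_\loc$. By Jensen's inequality, $p_\zeta\exp(\theta\|y_\zeta\|_\loc)\le M_t$. Thus
\[
\theta\|y_\zeta\|_\loc\le32+T(\theta\beta+g+2)+\ln(1/p_\zeta).
\]
Average over $\zeta$, using $\sum_\zeta p_\zeta\ln(1/p_\zeta)\le\ln2^{gs}\le gs$.
\end{proof}

\begin{claim}\label{cl:pot}
For some $t<T$,
\[
\E\|X_t-\bar x\|_\loc\le9U|H|+\frac{128s}T\,W+4\beta+2\gamma .
\]
\end{claim}

\begin{proof}
Let $\psi$ be the even convex function with $\psi(0)=\psi'(0)=0$ and $\psi''(v)=1/(|v|+U)$. Then $0\le\psi(v)\le|v|\ln(1+|v|/U)$. Define
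\[
\Psi(x)=\sum_B\sum_{e\in B}\ell_e\,\psi\bigl((x-\bar x)_B(e)\bigr).
\]
Every argument of $\psi$ here has absolute value at most $NU$. So
\[
\E\Psi(X_0)\le4wK\ln(1+N)\le8sW .
\]

Consider one step, and an edge $e$ of a block $B$. Put $\alpha=(a-\bar x)_B(e)$ and $\alpha'=(b-\bar x)_B(e)$, and let
\[
Q_e=\frac{(\alpha-\alpha')^2}{|\alpha|+|\alpha'|+U}\le|\alpha-\alpha'| .
\]
Between $\alpha$ and $\alpha'$ we have $\psi''\ge1/(|\alpha|+|\alpha'|+U)$. Hence
\[
\psi\Bigl(\frac{\alpha+\alpha'}2\Bigr)\le\frac{\psi(\alpha)+\psi(\alpha')}2-\frac{Q_e}8 .
\]
Now average $\psi\bigl((X_{t+1}-\bar x)_B(e)\bigr)$ over the final coin. There are two cases.

\begin{enumerate}
\item $B$ is mixed. The two values of the argument are $(\alpha+\alpha')/2\pm v$ for some $|v|\le U$. Since $\psi''\le1/U$, the average is at most
\[
\tfrac12\bigl(\psi(\alpha)+\psi(\alpha')\bigr)-Q_e/8+U/2 .
\]
\item $B$ is unmixed. The average equals $\frac12(\psi(\alpha)+\psi(\alpha'))$, which is at most
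\[
\tfrac12\bigl(\psi(\alpha)+\psi(\alpha')\bigr)-Q_e/8+|\alpha-\alpha'|/8 .
\]
\end{enumerate}

Let $q_t=\E\sum_e\ell_eQ_e$, where the sum is over the edges of the blocks. Summing the two cases and using~\eqref{eq:beta}, we get
\[
\E\Psi(X_{t+1})\le\E\Psi(X_t)-q_t/8+U|H|/2+\beta/4 .
\]
Since $\Psi\ge0$, there is a $t<T$ with
\begin{equation}\label{eq:q}
q_t\le64sW/T+4U|H|+2\beta .
\end{equation}

Fix this $t$ and let $A=\E\|X_t-\bar x\|_\loc$. The conditional mean of $b$ given $a$ is $\E[X_t\mid Z(X_t)=Z(a)]$. By Jensen's inequality and Claim~\ref{cl:mean},
\[
\E\|a-b\|_\loc\ge\E\bigl\|a-\E[b\mid a]\bigr\|_\loc\ge A-\gamma .
\]
The inequality $v^2/v'\ge|v|-v'/4$, valid for $v'>0$, gives
\[
Q_e\ge|\alpha-\alpha'|-(|\alpha|+|\alpha'|+U)/4 .
\]
Therefore $q_t\ge A/2-\gamma-U|H|/4$. Together with~\eqref{eq:q}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Substituting for $\beta$ and $\gamma$, the bound of Claim~\ref{cl:pot} becomes
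\[
9U|H|+W\left(\frac{128s}T+\frac{4s(T+2)(T+4)}g+\frac{2\bigl(32+T(g+2)+gs\bigr)}{\sqrt K}\right).
\]
Choose $T$, then $g$, and then a multiple $K$ of $g$, so that each of the three fractions is at most $\eta/3$. All three numbers are polynomial in $s/\eta$.

By Claim~\ref{cl:inv}, the expectation of $f(X_t)+\|X_t-\bar x\|_\loc$ is then at most $\bar f+9U|H|+\eta W$. Some outcome is no larger than the expectation. Every outcome satisfies the bound on the block totals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
Take $\eta=\epsilon/(4D)$ and $\Lambda=KT$. We compute a plan $x$ that minimizes
\[
f(x)+\|x-\bar x\|_\loc+\Delta\sum_B|x(B)-\bar x(B)| .
\]
This takes polynomial time. A dynamic program on each block finds its best load vector for every signature, and a knapsack recursion combines the blocks.

By Lemma~\ref{lem:avg}, the minimum is at most $\bar f+9U|H|+\eta W+\Lambda U\Delta$. By the triangle inequality, \eqref{eq:route} and~\eqref{eq:lp},
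\[
f(x)+\|x-d\|\le f(x^*)+\|x^*-d\|+9U|H|+2\eta W^*+\Lambda U\Delta .
\]
Now take the expectation over $H$ and apply~\eqref{eq:W}.
\end{proof}

\section{Removing the Diameter Term}\label{sec:split}

A \emph{split} of $V$ is a partition into \emph{cells}, together with a map $\pi$ that sends every site to a site in its own cell. The images of $\pi$ are the \emph{portals}. The \emph{detour} of a pair $u,v$ is $2c(u,\pi(u))+2c(v,\pi(v))$ if $u$ and $v$ are in different cells, and $0$ otherwise.

Given a split, we guess the number of nonzero loads in each cell. We also guess an integer vector $q$ that is supported on the portals, sums to zero, and has $|q|_1\le2N$. Each cell $Y$ then becomes a load instance whose demand is the restriction $(d+q)|_Y$. Plans for the cells combine into a plan for $V$, whose cost is at most the sum of their costs plus $\|q\|$. With $n'$ portals there are $N^{O(n')}$ guesses.

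\begin{lemma}\label{lem:guess}
Let $x^*$ be a plan with $|x^*-d|_1\le2N$. Consider a random split in which every pair $u,v$ has expected detour at most $\delta\cdot c(u,v)$. For each outcome there is a guess under which every $x^*|_Y$ is a plan with $|(x^*-d-q)|_Y|_1\le2N$. For these guesses,
\[
\E\Bigl[\|q\|+\sum_Y\bigl\|(x^*-d-q)|_Y\bigr\|\Bigr]\le(1+\delta)\|x^*-d\| .
\]
\end{lemma}

\begin{proof}
Write $x^*-d$ as a sum of at most $N$ terms $1_v-1_u$ whose distances $c(u,v)$ add up to $\|x^*-d\|$. If $u$ and $v$ are in different cells, rewrite their term as
\[
(1_v-1_{\pi(v)})+(1_{\pi(v)}-1_{\pi(u)})+(1_{\pi(u)}-1_u).
\]
Let $q$ be the sum of the middle parts. Every other part lies within one cell, and each cell gets at most one part from each term. The length of a term grows by at most its detour.
\end{proof}

\begin{lemma}\label{lem:split}
Let $V$ have diameter $\Delta>0$, let $\msf_p(V)<(\Lambda+p)\Delta$, and let $\delta\in(0,1]$. In polynomial time we can sample a split with the following properties.
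\begin{enumerate}
\item It has $(p\Lambda\log N/\delta)^{O(1)}$ portals, and every cell has diameter at most $\Delta/2$.
\item Every pair $u,v$ has expected detour at most $\delta\cdot c(u,v)$.
\item $\E\sum_Y\msf_p(Y)\le(1+\delta)\,\msf_p(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Gamma=8(1+\ln N)$, $\tau=\delta\Delta/\Gamma$ and $\rho=\delta\tau/8$. Let $P$ be a maximal set of sites at pairwise distances more than $\rho$. A tree that contains $j\ge2$ points of $P$ has length at least $j\rho/2$. Hence
\[
|P|\le p+2\,\msf_p(V)/\rho=(p\Lambda\log N/\delta)^{O(1)}.
\]

As in~\cite{CKR}, choose a uniform radius in $[\Delta/8,\Delta/4]$ and a uniform order of $P$. Assign each site to the first point of $P$ within that radius. The resulting \emph{parts} have diameter at most $\Delta/2$.

To bound the probability that $u$ and $v$ are in different parts, sort $P$ by distance to $\{u,v\}$. The $j$-th point separates them only if two independent events occur. Its ball must contain exactly one of them, which has probability at most $8c(u,v)/\Delta$. It must also precede the $j-1$ closer points, which has probability $1/j$. So the probability is at most $\Gamma c(u,v)/\Delta$.

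In each part, join the sites at distance at most $\tau$. The connected components are the cells. Sites with the same part and the same nearest point of $P$ are within $2\rho\le\tau$ of each other, so they are in the same cell. Choose one site of each such class as its portal. There are at most $|P|^2$ portals, which proves the first property.

Every detour is at most $8\rho$. A pair with $c(u,v)\le\tau$ is in different cells only if it is in different parts. So every pair is in different cells with probability at most $c(u,v)/\tau$. Since $8\rho/\tau=\delta$, the second property follows.

For the third, take a forest attaining $\msf_p(V)$ and delete its edges between different cells. If $j$ edges are deleted, at most $p+j$ trees remain. As long as a cell contains more than one tree, two of its trees can be joined by an edge of length at most $\tau$. After at most $j$ such joins, every cell contains at most $p$ trees. A deleted edge longer than $\tau$ pays for its own replacement. An edge of length $\ell\le\tau$ is deleted with probability at most $\Gamma\ell/\Delta$, so it adds at most $\tau\Gamma\ell/\Delta=\delta\ell$ in expectation.
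\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:load}]
Let $\ell=\msf_p(V)$. We begin with one deterministic split. Its cells are the components of the graph that joins sites at distance at most $32\ell/\epsilon$. Each tree of a forest attaining $\ell$ lies in one cell, and we choose one of its sites as the portal of all its sites. This split has at most $p$ portals and cuts no edge of the forest. A pair in different cells has detour at most $4\ell\le(\epsilon/8)\,c(u,v)$. Every cell has diameter at most $32N\ell/\epsilon$.

Put $h=\lceil\log_2(32N^2/\epsilon)\rceil$ and $\delta=\epsilon/(8h)$. For every guess, we solve each cell by the following recursion, starting at depth $0$. Consider a call on a set $Y$ of diameter $\Delta$.

\begin{enumerate}
\item If the depth is $h$ or $\Delta=0$, return a plan of least table cost, found by a knapsack recursion.
\item Otherwise, if $\msf_p(Y)\ge(\Lambda+p)\Delta$, apply Theorem~\ref{thm:diam}.
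\item Otherwise, sample a split by Lemma~\ref{lem:split}. For every guess, solve the cells recursively. Return the cheapest combined plan.
\end{enumerate}

Guesses for which some cell returns no plan are discarded. The depth is $O(\log(N/\epsilon))$ and each call makes $N^{(p\log N/\epsilon)^{O(1)}}$ further calls, which gives the running time.

Consider a call at depth $j$ that is reached by the guesses of Lemma~\ref{lem:guess}, and let $d'$ be its demand. We claim that it always returns a plan, and that for an absolute constant $A_0$ the expected cost of this plan is at most
\[
f(x^*|_Y)+(1+\delta)^{h-j}\Bigl((1+\epsilon/2)\bigl\|x^*|_Y-d'\bigr\|+A_0U\,\msf_p(Y)\Bigr)+|Y|\,\frac{U\ell}N .
\]
In Case 1 we have $\Delta\le\ell/N$, so the returned plan $x$ satisfies $\|x-x^*|_Y\|\le|Y|U\ell/N$. In Case 2 we have $\mst(Y)\le\msf_p(Y)+p\Delta\le2\,\msf_p(Y)$ and $\Lambda\Delta\le\msf_p(Y)$, so Theorem~\ref{thm:diam} gives the claim. Case 3 follows by induction from Lemmas~\ref{lem:guess} and~\ref{lem:split}.

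Finally, apply Lemma~\ref{lem:guess} to the first split and sum over its cells. The coefficient of $\|x^*-d\|$ is at most
\[
(1+\epsilon/8)(1+\delta)^h(1+\epsilon/2)\le e^{\epsilon/4}(1+\epsilon/2)\le1+\epsilon .
\]
The table costs add up to $f(x^*)$, and the remaining terms add up to $O(U\ell)$.
\end{proof}

\section{The Forest Term}\label{sec:term}

\begin{proof}[Proof of Corollary~\ref{cor:even}]
Let $S$ be an optimal solution, and let $r_j$ be the radius of the region of client $j$. Suppose that $S$ assigns $j$ to $i$. Since $i$ has at least $L$ clients, at least half of them are at distance at least $r_j$ from $j$. So $r_j/2$ is at most $c(i,j)$ plus the average connection cost at $i$. Summing over the clients gives $\sum_jr_j\le4\,CCost(S)$.

In a region with $n'$ clients and radius $r$, choose a maximal set of clients at pairwise distances more than $2\kappa r$. Their balls of radius $\kappa r$ are disjoint, so we choose at most $\kappa n'/L$ clients. They are connected by hops of length at most $5\kappa r$. Over all the regions, the chosen clients are therefore spanned by at most $p$ trees of total length at most $5\kappa^2\sum_jr_j/L$.

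Attach each open facility $i$ to its nearest chosen client. The new edge has length at most $c(i,j)+2\kappa r_j$ for each of the at least $L$ clients $j$ of $i$. Shortcutting an Euler tour of each tree gives
\[
\msf_p(\F_S)\le\frac2L\Bigl(CCost(S)+(2\kappa+5\kappa^2)\sum_jr_j\Bigr)\le\frac{58\kappa^2}L\,CCost(S).
\]
Since $u(S)\le\lambda L$, the corollary follows from Theorem~\ref{thm:main}.
\end{proof}

The additive term in Theorem~\ref{thm:scheme} cannot be made arbitrarily small, even for uniform bounds.

\begin{observation}
There is a constant $\epsilon_0>0$ for which it is NP-hard to find a feasible solution of cost at most
\[
(1+\epsilon_0)\,Cost(S)+\epsilon_0\,u(S)\cdot\mst(\F\cup\C),
\]
where $S$ is an optimal solution. This holds even if $L_i=U_i=3$ and $f_i=0$ for all $i$.
\end{observation}

\begin{proof}
Consider three-dimensional matching on $n$ elements, each of which lies in at least one and at most a constant number of triples. For some constant $\gamma_0>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\gamma_0)n/3$ triples~\cite{Pet}.

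Make each element a client and each triple a facility with both bounds equal to $3$. A client is at distance $1$ from the triples that contain it and at distance $3$ from the other triples. All remaining distances are $2$. Then $\mst(\F\cup\C)=O(n)$.

In the first case the optimum is $n$. In the second case, at least $\gamma_0n/3$ of the $n/3$ open facilities serve a client at distance $3$, so the optimum is at least $n+2\gamma_0n/3$. A small enough $\epsilon_0$ separates the two cases.
\end{proof}

\section{Conclusion and Future Work}

We gave a quasi-polynomial time algorithm that respects arbitrary lower and upper bounds in an arbitrary metric. Its cost is within a constant factor of the optimum plus a spanning forest term. For comparable bounds and polylogarithmically many evenly populated regions, this is a true constant factor approximation.

The main open question is whether the forest term in Theorem~\ref{thm:main} can be removed. Our averaging step may move up to $U$ clients over every edge of the tree, which is wasteful where the optimum moves almost none. It would also be interesting to avoid guessing the block signatures and the portal demands, since these guesses are what makes the running time quasi-polynomial.

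\end{document}
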